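# Where Pareto Optimality Stops Being Trivial, and Where AIXI Fails It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leike and Hutter (2015) showed that Pareto optimality excludes no policy once the environment class contains all computable environments. We study how small the class can be made, for finite action and percept sets and rational rewards that include 0 and 1. Two fixed computable environments already make every deterministic policy Pareto optimal. Bounded memory does not: for every $k\ge2$ and every sufficiently long or infinite lifetime, some policy is dominated in the class of $k$-state POMDPs. For stochastic policies with lifetime $m$, triviality requires $\Omega(m/\log m)$ states, and $\lceil m/2\rceil+2$ states suffice. In fully observable classes AIXI itself fails the criterion. For every computable discount function with infinite lifetime we construct one computable wrapper that never lowers the value of any deterministic policy in any MDP on a given state space. It strictly raises the value of AIXI in almost every such MDP, whatever the universal prior.

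## 1 Introduction

A policy is *Pareto optimal* in a class of environments if no other policy does at least as well in all of them and better in one. Statisticians call this admissibility (Wald, 1950). Hutter (2002) proved that a Bayesian agent with a positive prior is Pareto optimal in its own class. For the universal agent AIXI (Hutter, 2005) this guarantee is attractive because it does not depend on the universal Turing machine (UTM).

Leike and Hutter (2015, Thm. 18) showed that the guarantee is empty. Given a policy and a challenger, they build a *buddy environment* that replays a history on which the two disagree and then punishes the challenger. They observe that this environment is a finite-state partially observable Markov decision process (POMDP), so the conclusion extends to smaller classes. However, their argument uses a different buddy for each history, and the number of states grows with the length of that history.

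This leaves two questions. How far can the class shrink before Pareto optimality starts to exclude policies? And when it does, is AIXI among them?

Earlier negative results do not answer the second question. Orseau (2010, 2013) showed that AIXI can fail to be asymptotically optimal, and Leike and Hutter (2015) gave priors that keep AIXI on a bad arm of a bandit. But the policy that always pulls the same arm has both defects and is Pareto optimal among bandits. Domination requires an inequality for all parameter values at once, including those that happen to favor AIXI's mistakes.

In Section 3 we strengthen the triviality theorem. For deterministic policies, two buddies suffice. With lifetime $m$, so do the POMDPs with $\lceil m/2\rceil+2$ states. With infinite lifetime, four states protect a comeager set of deterministic policies.

In Section 4 we prove the lower bound. Pareto optimality is nontrivial among $k$-state POMDPs once the lifetime exceeds a bound of order $k\log k$ for stochastic policies, or $k^2\log^2k$ for deterministic policies. We assume no mixing, no ergodicity, and no reset action.

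In Section 5 we show that with a computable discount function and infinite lifetime, *every* AIXI is Pareto dominated among Markov decision processes (MDPs), and likewise among bandits. Neither the UTM nor the tie-breaking rule can prevent this. To our knowledge, these results are new.

Our proofs borrow several ideas. Navascués and Vértesi (2018) use matrix identities and central polynomials to constrain matrix product states of bounded dimension. Section 4 applies this approach to control, where the polynomial must be realized by policies and we need its degree to be nearly linear. Section 5 rearranges histories without changing their transition counts, as Diaconis and Freedman (1980) do for Markov chains. It also uses a punishment argument in the spirit of Orseau (2010) and of the dogmatic prior of Leike and Hutter (2015, Thm. 7).

## 2 Preliminaries and Notation

At step $t$ the agent takes an action $a_t\in\mathcal A$ and receives a percept $e_t\in\mathcal E$ with reward $r(e_t)$. A *history* or *word* $h$ is a finite string over $\mathcal A\times\mathcal E$, and $|h|$ is its number of steps. An *environment* $\nu$ gives the probability $\nu(h)\ge0$ of the percepts of $h$ under the actions of $h$. It satisfies $\nu(\epsilon)\le1$ and $\sum_e\nu(hae)\le\nu(h)$.

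We fix a summable discount function $\gamma_t\geq0$ and put $\Gamma_t:=\sum_{i\ge t}\gamma_i$. The *lifetime* is the largest $m$ with $\gamma_m>0$. It is infinite if there is no largest one.

**Assumption 1.** The sets $\mathcal A$ and $\mathcal E$ are finite, and $\Gamma_1>0$. There are two actions $\alpha\ne\beta$. Rewards are rational numbers in $[0,1]$, and there are percepts $e^0,e^1$ with rewards $0,1$.

We write $\bar r\in(0,1)$ for the mean reward of a uniformly random percept. An *$\alpha$-word* is a word whose actions are all $\alpha$.

Policies are deterministic unless called stochastic. Let $\pi[ha]$ be the product of the probabilities that $\pi$ gives to the actions in $ha$. The *value* of $\pi$ is
$$V^\pi_\nu:=\frac1{\Gamma_1}\sum_{h,a,e}\gamma_{|h|+1}\,\pi[ha]\,\nu(hae)\,r(e).$$
The value $V^\pi_\nu(h)$ after a history $h$ is the analogous sum over the continuations of $h$, normalized by $\Gamma_{|h|+1}\nu(h)$. A history is *consistent* with $\pi$ if all its actions are those chosen by $\pi$. Two policies are *equivalent* if their numbers $\pi[ha]$ agree whenever $\Gamma_{|h|+1}>0$. Equivalent policies have the same value in every environment.

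A *universal mixture* is a sum $\xi=\sum_\nu w_\nu\nu$ over all lower semicomputable environments, with weights $w_\nu>0$ and $\sum_\nu w_\nu\le1$. We impose no computability condition on the weights. An *AIXI* is a policy that maximizes $V^\pi_\xi(h)$ at every $h$, for some universal mixture $\xi$.

**Definition 2 (Pareto Optimality).** A policy $\tilde\pi$ *dominates* $\pi$ in a class $\mathcal M$ if $V^{\tilde\pi}_\nu\ge V^\pi_\nu$ for all $\nu\in\mathcal M$, with at least one strict inequality. An undominated policy is *Pareto optimal*. Pareto optimality is *trivial* in $\mathcal M$ if no policy is dominated. We call $\mathcal C$ a *buddy class* if Pareto optimality is trivial in every $\mathcal M\supseteq\mathcal C$.

A *$k$-state POMDP* consists of a probability row vector $u$ and nonnegative $k\times k$ matrices $A_{ae}$. The entry $A_{ae}(i,j)$ is the probability of emitting $e$ and moving to state $j$ when $a$ is taken in state $i$. Thus $\mu(h)=uA_h\mathbf 1$, where $A_h$ is the product of the matrices along $h$ and $\mathbf 1$ is the all-ones column. This class is denoted $\mathcal P_k$. We use the abbreviations
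$$T_a:=\sum_eA_{ae},\qquad R_a:=\sum_er(e)A_{ae},\qquad Z:=T_\beta-T_\alpha,\qquad B:=R_\beta-R_\alpha. \tag{1}$$
Each $T_a$ is stochastic, so $Z\mathbf 1=0$.

For MDPs we fix a surjection $\sigma:\mathcal E\to\{1,\dots,n\}$. The state after percept $e$ is $\sigma(e)$, and the initial state is arbitrary. An MDP in the class $\mathcal M_\sigma$ emits $e$ with probability $\theta_{sae}$ when $a$ is taken in state $s$. The state can be the last observation, or the whole last percept as in Hutter (2002). The case $n=1$ gives *bandits*. In both $\mathcal P_k$ and $\mathcal M_\sigma$, "almost every" refers to Lebesgue measure on the parameters.

We need two results about matrices. The *standard polynomial* is
$$\mathrm{St}_j(x_1,\dots,x_j):=\sum_{\varsigma\in S_j}\operatorname{sgn}(\varsigma)\,x_{\varsigma(1)}\cdots x_{\varsigma(j)}.$$

**Theorem 3 (Amitsur and Levitzki, 1950).** *The polynomial $\mathrm{St}_{2k}$ vanishes on real square matrices of size at most $k$. No nonzero noncommutative polynomial of degree less than $2k$ vanishes on all real $k\times k$ matrices.*

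**Theorem 4 (Klep and Špenko, 2016, Thm. 2.2).** *Let $b,k\ge2$. For all $b$-tuples of real $k\times k$ matrices outside a proper algebraic subset, the products of length $2\lceil\log_bk\rceil$ span the space of $k\times k$ matrices.*

## 3 Small Buddy Classes

### 3.1 Two Buddies

Our buddies come in pairs $\nu^0,\nu^1$. Both emit uniformly random percepts until a *trigger* fires. From that step on, $\nu^0$ emits only $e^0$ and $\nu^1$ emits only $e^1$.

Let $q(ha)$ be the probability, given the actions, that the percepts of $h$ occur and the trigger first fires at the step where $a$ is taken. For $b\in\{0,1\}$,
$$V^\pi_{\nu^b}=\bar r+(b-\bar r)J(\pi),\qquad J(\pi):=\sum_{h,a}\frac{\Gamma_{|h|+1}}{\Gamma_1}\,q(ha)\,\pi[ha]. \tag{2}$$
The two factors $b-\bar r$ have opposite signs. So if $\tilde\pi$ is at least as good as $\pi$ in both environments, then $J(\tilde\pi)=J(\pi)$.

**Theorem 5 (Two Buddies Suffice).** *There are two computable environments that form a buddy class for deterministic policies under every discount function.*

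*Proof.* List all pairs $(h_i,a_i)$, $i\ge1$, in order of nondecreasing length. The environment secretly draws $i$ with probability $2\cdot3^{-i}$. The trigger fires if $a_i$ is taken after $h_i$. Both resulting environments are computable.

The coefficient of $\pi[h_ia_i]$ in $J(\pi)$ is $c_i=2\cdot3^{-i}|\mathcal E|^{-|h_i|}\Gamma_{|h_i|+1}/\Gamma_1$. Since $c_{i+1}\le c_i/3$, we have $\sum_{j>i}c_j\le c_i/2$. For inequivalent policies, let $i$ be the first index at which the bits $\pi[h_ia_i]$ and $\tilde\pi[h_ia_i]$ differ. Then $c_i>0$ and $|J(\pi)-J(\tilde\pi)|\ge c_i/2$. Hence neither policy dominates the other. ∎

One environment never suffices. If it gives different values to two policies, one of them is dominated already. Otherwise we add an environment that does.

### 3.2 Buddies with Few States

**Lemma 6 (Domination Yields Matrix Identities).** *Let $\pi,\tilde\pi$ be stochastic policies with $V^{\tilde\pi}_\mu\ge V^\pi_\mu$ for all $\mu\in\mathcal P_{k+2}$. If $\Gamma_{t+1}>0$, then for every action $a^*$ and all real $k\times k$ matrices $X_{ae}$,*
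$$\sum_{|h|=t}\big(\tilde\pi[ha^*]-\pi[ha^*]\big)X_h=0.$$

*Proof.* First let all entries of the $X_{ae}$ lie in $[0,1/(2k)]$, and fix $i,j\le k$. We use waiting states $1,\dots,k$, an absorbing state that emits uniform percepts, and an absorbing state for the fired trigger. The initial state is $i$.

In waiting state $s$ under action $a$, the trigger fires with probability $y:=1/2$ if $(s,a)=(j,a^*)$, and with probability $y:=0$ otherwise. For each $e$ and $s'$, the environment emits $e$ and moves to $s'$ with probability $X_{ae}(s,s')/|\mathcal E|$. It emits $e$ and moves to the uniform state with probability $(1-y-\sum_{s'}X_{ae}(s,s'))/|\mathcal E|$.

Percepts are uniform until the trigger fires, so (2) applies. Here $q(ha^*)=\frac12|\mathcal E|^{-|h|}X_h(i,j)$, and $q(ha)=0$ for $a\ne a^*$.

Replace $X$ by $zX$ with $z\in[0,1]$. Then $J(\tilde\pi)-J(\pi)$ is an absolutely convergent power series in $z$ that vanishes on $[0,1]$. Its coefficient of $z^t$ is a positive multiple of entry $(i,j)$ of the displayed sum. That entry is thus a polynomial in $X$ that vanishes on a box, so it vanishes everywhere. ∎

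**Corollary 7 (Half the Lifetime Suffices).** *With lifetime $m$ and $k\ge\lceil m/2\rceil+2$, the class $\mathcal P_k$ is a buddy class, for deterministic and for stochastic policies.*

*Proof.* Lemma 6 gives identities of degree at most $m-1$ for matrices of size $k-2\ge m/2$. By Theorem 3 all their coefficients are zero, so the two policies are equivalent. ∎

With infinite lifetime, a constant number of states still protects a generic policy. We give the set of deterministic policies the product topology.

**Theorem 8 (Four States Protect Generic Policies).** *With infinite lifetime, there is a comeager set of deterministic policies that are Pareto optimal, among deterministic policies, in every $\mathcal M\supseteq\mathcal P_4$.*

*Proof.* Call $h'$ a *signature* of $\pi$ if it is the only history of its length with $\pi[h'\beta]=1$. Let $U_d$ be the set of policies for which every consistent history of length $d$ extends to a signature.

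The set $U_d$ is open. It is also dense. Given the actions on all histories shorter than some $d'\ge d$, play $\alpha$ afterwards, except for one $\beta$ on one consistent extension of each consistent history of length $d'$. Choose these extensions to have different lengths. Hence $\bigcap_dU_d$ is comeager.

Let $\pi$ lie in this intersection, let $\tilde\pi$ be at least as good on $\mathcal P_4$, and let $h'$ be a signature of $\pi$. Apply Lemma 6 with $k=2$, $t=|h'|$ and $a^*=\beta$. Identity matrices show that exactly one $h''$ of length $t$ has $\tilde\pi[h''\beta]=1$.

Now number the letters $0,\dots,b-1$, where $b=|\mathcal A\times\mathcal E|$, and give letter $i$ the matrix $\left(\begin{smallmatrix}1&i\\0&b\end{smallmatrix}\right)$. The upper right entry of $X_h$ is $h$ read as a number in base $b$. Thus $h''=h'$.

So every history consistent with $\pi$ is consistent with $\tilde\pi$, and the policies are equivalent. ∎

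## 4 Pareto Optimality with Bounded Memory

We now show that Theorem 8 cannot be extended to all policies, for any fixed number of states. We look for two policies whose difference in value is a square.

If the agent could reset the environment, it could estimate the advantage of $\beta$ over $\alpha$, reset, and then bet on its estimate. The expected gain would be the squared advantage. A POMDP need not allow a reset, but a signed combination of histories can serve the same purpose.

### 4.1 The Signed Reset

We regard linear combinations of words as noncommutative polynomials, evaluated by substituting $A_{ae}$ for the letter $ae$. In particular, $Z$ and $B$ from (1) are polynomials of degree one. Let $\Omega$ be the affine space of all real tuples $(A_{ae})$ with $T_a\mathbf 1=\mathbf 1$ for every $a$. The tuples that define POMDPs have nonempty interior in $\Omega$.

**Lemma 9 (Signed Reset).** *Let $k\ge2$ and $\ell:=2\lceil\log_{|\mathcal E|}k\rceil$. There are $\alpha$-words $x_i,x_i'$ of length $\ell$ such that*
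$$K:=\mathrm{St}_{2k-2}(x_1Z,\dots,x_{2k-2}Z)\;\mathrm{St}_{2k-2}(Zx'_1,\dots,Zx'_{2k-2})$$
*has the following properties.*

*(a) At every point of $\Omega$ we have $KZ=0$ and $K=\mathbf 1y$ for a row vector $y$.*

*(b) The polynomial function $c:=yB\mathbf 1$ is not identically zero on $\Omega$.*

*Proof.* Call the two factors $P$ and $Q$.

(a) Each $x_iZ$ annihilates $\mathbf 1$, so it acts on the quotient $\mathbb R^k/\mathbb R\mathbf 1$, which has dimension $k-1$. By Theorem 3, $P$ acts as zero on the quotient. Hence all columns of $K=PQ$ are multiples of $\mathbf 1$.

Each $Zx_i'$ maps the image of $Z$ into itself. This image has dimension at most $k-1$, so $QZ=0$ by Theorem 3.

(b) We construct a point of $\Omega$ and words for which $KB\mathbf 1\neq0$. By Theorem 4 there are entrywise positive matrices $A_{\alpha e}$ whose products of length $\ell$ span all matrices. Conjugate them by the diagonal matrix of the Perron vector of their sum, and divide by the Perron eigenvalue. This preserves the spanning property and gives $T_\alpha\mathbf 1=\mathbf 1$.

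Let $\Pi$ be a projection with kernel $\mathbb R\mathbf 1$. Set $A_{\beta e^1}:=R_\alpha+I$ and $A_{\beta e^0}:=T_\alpha+\Pi-A_{\beta e^1}$, and let all other $A_{\beta e}$ be zero. Any further actions copy $\alpha$. This is a point of $\Omega$ with $Z=\Pi$ and $B=I$.

Choose a basis with last vector $\mathbf 1$ in which $Z=\operatorname{diag}(1,\dots,1,0)$, and let $E_{ij}$ be the matrix units in this basis. Substitute
$$E_{k,k-1},\,E_{k-1,k-1},\,\dots,\,E_{21},\,E_{11}\quad\text{for the }x_i,$$
$$E_{11},\,E_{12},\,\dots,\,E_{k-1,k-1},\,E_{k-1,k}\quad\text{for the }x'_i.$$
Then $x_iZ=x_i$ and $Zx'_i=x'_i$. In each list, only the displayed order has a nonzero product. Hence $P=E_{k1}$, $Q=E_{1k}$ and $KB\mathbf 1=\mathbf 1$.

The vector $KB\mathbf 1$ is multilinear in the $x_i$ and $x_i'$, and the $\alpha$-words of length $\ell$ span all matrices. So it is also nonzero for some choice of words. ∎

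### 4.2 Dominated Policies

**Theorem 10 (Bounded Memory Makes Pareto Optimality Nontrivial).** *Let $k\ge2$, let $\ell$ be as in Lemma 9, and suppose $\gamma_t>0$. In each case below there are policies $\pi,\tilde\pi$ with $V^{\tilde\pi}_\mu\ge V^\pi_\mu$ for all $\mu\in\mathcal P_k$, and with strict inequality for almost every $\mu\in\mathcal P_k$.*

*(a) The policies are stochastic and $t\ge8k(\ell+1)$.*

*(b) The policies are deterministic and $t\ge Ck^2\log^2k$, where $C$ depends only on $\mathcal E$ and its rewards.*

The two policies differ only at step $t$, according to the coefficients of $F:=KBK$. A deterministic policy cannot be consistent with all words of $F$. For part (b) we therefore put different tags in front of these words. The agent can tell the tags apart, but they all evaluate to the same matrix.

*Proof.* Consider two policies that agree before step $t$, choose between $\alpha$ and $\beta$ at step $t$, and play $\alpha$ afterwards. Put
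$$D:=\sum_{|h|=t-1}(\tilde\pi[h\beta]-\pi[h\beta])\,h,\qquad v:=\sum_{j\ge1}\gamma_{t+j}T_\alpha^{j-1}R_\alpha\mathbf 1.$$
Separating the reward at step $t$ from the later rewards gives
$$\Gamma_1\big(V^{\tilde\pi}_\mu-V^\pi_\mu\big)=uD\,(\gamma_tB\mathbf 1+Zv). \tag{3}$$
By Lemma 9, $FZ=0$ and $FB\mathbf 1=\mathbf 1(yB\mathbf 1)(yB\mathbf 1)=c^2\mathbf 1$. Suppose that $D$ and $\lambda gF$ agree on all $k\times k$ matrices, for some word $g$ and some $\lambda>0$. Then (3) equals
$$\lambda\,\gamma_t\,\mu(g)\,c^2.$$
This is nonnegative everywhere and positive almost everywhere. It remains to realize such a $D$. Note that $F$ is homogeneous of degree $8(k-1)(\ell+1)+1$.

(a) Let $g$ be an $\alpha$-word such that $gF$ has degree $t-1$. Both policies choose between $\alpha$ and $\beta$ by a fair coin before step $t$, and $\pi$ also does so at step $t$. After a history $h$ of length $t-1$, the policy $\tilde\pi$ plays $\beta$ with probability $\frac12+\eta f_h$. Here $f_h$ is the coefficient of $h$ in $gF$, and $\eta>0$ is small enough. Then $D=2^{1-t}\eta\,gF$.

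(b) Let $q$ be a common denominator of the rewards. Expanding $F$ gives $qF=\sum_{i=1}^L\varepsilon_iW_i$ with signs $\varepsilon_i$ and words $W_i$, possibly repeated. The number of terms satisfies
$$L\le2q|\mathcal E|\big((2k-2)!\,(2|\mathcal E|)^{2k-2}\big)^4.$$
Choose distinct $\alpha$-words $z_1,\dots,z_{2k}$ of length $\lceil\log_{|\mathcal E|}2k\rceil$, and put
$$Y_0:=z_1\cdots z_{2k},\qquad Y_1:=Y_0-\mathrm{St}_{2k}(z_1,\dots,z_{2k}).$$
These polynomials have coefficients $\pm1$ and no word in common. By Theorem 3 they agree on all $k\times k$ matrices.

Give each $i\le L$ its own bit string $b_1\dots b_j$, where $j:=\lceil\log_2L\rceil$, and let $Y^{(i)}:=Y_{b_1}\cdots Y_{b_j}$. Different $Y^{(i)}$ have no word in common, and each evaluates to $Y_0^j$. The polynomial $\sum_i\varepsilon_iY^{(i)}W_i$ is homogeneous of degree $O(k^2\log^2k)$. For large enough $C$ we can pad it by an $\alpha$-word $g'$ to obtain a polynomial of degree $t-1$:
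$$D:=g'\sum_i\varepsilon_iY^{(i)}W_i.$$
It has coefficients $\pm1$ and evaluates to $q\,g'Y_0^jF$.

All words of $D$ are consistent with a single deterministic rule. The rule plays $\alpha$ until the end of the tag. If the tag is a word of $Y^{(i)}$, it then plays the actions of $W_i$, and otherwise it keeps playing $\alpha$. Both policies follow this rule before step $t$. At step $t$, the policy $\tilde\pi$ plays $\beta$ exactly on the words with coefficient $+1$, and $\pi$ plays $\beta$ exactly on those with coefficient $-1$. This realizes $D$. ∎

**Corollary 11 (How Many States Buddies Need).** *Let the lifetime be $m$ and let $k\geq2$.*

*(a) Pareto optimality among stochastic policies is nontrivial in $\mathcal P_k$ if $8k(2\lceil\log_{|\mathcal E|}k\rceil+1)\le m$.*

*(b) For deterministic policies, $\mathcal P_k$ is not a buddy class if $2k\lceil\log_{|\mathcal E|}2k\rceil<m$.*

*Proof.* Part (a) is Theorem 10(a) with $t=m$. For (b), realize $D=\mathrm{St}_{2k}(z_1,\dots,z_{2k})$ by two deterministic policies as above. They are inequivalent, but by (3) they have equal values on $\mathcal P_k$. The environment $\nu^1$ from Theorem 5 gives them different values. So one dominates the other in $\mathcal P_k\cup\{\nu^1\}$. ∎

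Thus Corollary 7 is optimal up to a factor $O(\log m)$. If $|\mathcal E|\ge m$, part (b) applies whenever $k<m/2$, so its bound on buddy classes is optimal up to two states.

## 5 Consequences for AIXI

The dominated policies of Section 4 were built for the purpose. In MDPs, domination also reaches AIXI.

**Theorem 12 (Every AIXI is Dominated in MDPs).** *Suppose the lifetime is infinite and $t\mapsto\Gamma_t$ is computable. For every state map $\sigma$ there is a transformation $\Phi$ of deterministic policies, computable with oracle access to its argument, with the following properties.*

*(a) For every policy $\pi$ and every $\mu\in\mathcal M_\sigma$, we have $V^{\Phi(\pi)}_\mu\ge V^\pi_\mu$.*

*(b) For every AIXI $\pi$, the inequality is strict for almost every $\mu\in\mathcal M_\sigma$.*

*For bandits, the inequality in (b) is strict whenever all percept probabilities are positive and the arms $\alpha,\beta$ have different mean rewards.*

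The difficulty is that changing one action takes us off AIXI's path, and we know almost nothing about what AIXI would have done later. We therefore replace a finite piece of behavior by another with exactly the same distribution of transition counts. Afterwards we resume AIXI on a substitute history. The replacement earns the same expected total reward but earns part of it sooner. Finally we show that every AIXI contains the piece to be replaced.

A *table* of depth $d$ assigns an action to each word shorter than $d$. Its *leaves* are the consistent words of length $d$. A policy $\pi$ *follows the table $\tau$ after $h$* if $\pi(hg)=\tau(g)$ for all $g$ consistent with $\tau$ and shorter than $d$.

### 5.1 Rearranging a Table

We treat the $\theta_{sae}$ with $a\in\{\alpha,\beta\}$ as commuting indeterminates. Put $A_{ae}(s,s'):=\theta_{sae}$ if $s'=\sigma(e)$, and $A_{ae}(s,s'):=0$ otherwise. We use the notation (1), with $T:=T_\alpha$, $R:=R_\alpha$ and $u:=(1,0,\dots,0)$. Let $\Theta$ be the real affine space on which $\sum_e\theta_{sae}=1$ for all $s,a$.

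View $\theta_{sae}$ as an edge from $s$ to $\sigma(e)$, so that a monomial is a directed multigraph. A monomial has *type* $(i,j)$ if outdegree minus indegree equals $\mathbb 1_i-\mathbb 1_j$. It is *balanced* if this difference is zero.

A matrix of polynomials is *typed* if every monomial in entry $(i,j)$ has type $(i,j)$. A row vector is typed if it is the first row of a typed matrix. The matrices $I,T,R,Z,B$ are typed. Sums, products and adjugates of typed matrices are typed, and their determinants and traces are balanced. For the adjugate, note that a monomial in entry $(i,j)$ has total imbalance $\sum_{s\ne j}\mathbb 1_s-\sum_{s\ne i}\mathbb 1_s$.

**Lemma 13 (Cancelling Switches).** *There are typed row vectors $X_0,X_1,X_2$ with integer coefficients, homogeneous of consecutive degrees, such that $Y:=X_0ZT+X_1Z$ satisfies the polynomial identities*
$$YT+X_2Z=0,\qquad YR+X_2B=0. \tag{4}$$
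*Moreover, $X_0B\mathbf 1$ is nonnegative for every MDP and positive for almost every MDP.*

*Proof.* Let $\kappa:=\operatorname{adj}(Z)_{11}$. On $\Theta$ we have $Z\mathbf 1=0$. Either $Z$ has kernel $\mathbb R\mathbf 1$ or $\operatorname{adj}Z=0$. In both cases the columns of $\operatorname{adj}Z$ are constant, so
$$\operatorname{adj}(Z)\,u^\top=\kappa\mathbf 1\quad\text{on }\Theta. \tag{5}$$
Since $\sigma$ is surjective, $\Theta$ has a point with $Z=I-\mathbf 1u$. There $\operatorname{adj}Z=\mathbf 1u$ and $\kappa=1$.

We first solve (4) so that $\psi:=X_0B\mathbf 1$ is not identically zero on $\Theta$.

*Case 1: two percepts $e,e'$ have the same state and different rewards.* Take
$$X_0:=u\operatorname{adj}Z,\qquad X_1:=-uT\operatorname{adj}Z,\qquad X_2:=0.$$
Then $Y=0$, which gives (4). At the point above, $\psi=uB\mathbf 1$. Moving weight between $\theta_{1\beta e}$ and $\theta_{1\beta e'}$ changes this number and leaves $Z$ fixed. Hence $\psi\not\equiv0$.

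*Case 2: the reward is a function of the state.* Let $\theta^\circ$ be an indeterminate that is a loop at state 1. Put
$$\hat Z:=Z+\theta^\circ u^\top u,\quad W:=\operatorname{adj}\hat Z,\quad\delta:=\det\hat Z,\quad N:=\delta I-WZ,\quad p:=\operatorname{tr}(NT).$$
The matrix $N=\theta^\circ Wu^\top u$ has rank at most one, so $NTN=pN$. Take
$$X_0:=\delta^2u,\qquad X_1:=-\delta u(ZTW+pI),\qquad X_2:=uZT(pI-NT)W.$$
These vectors are typed and have degrees $2n$, $2n+1$ and $2n+2$. Substituting $WZ=\delta I-N$ gives
$$YT=\delta uZTNT-\delta p\,uZT,\qquad X_2Z=\delta p\,uZT-\delta uZTNT.$$
This proves the first identity. The second follows because $R=T\Lambda$ and $B=Z\Lambda$, where $\Lambda$ is the diagonal matrix of state rewards. On $\Theta$ we have $\delta=\det Z+\theta^\circ\kappa=\theta^\circ\kappa$. So $\psi=(\theta^\circ\kappa)^2uB\mathbf 1$ is a product of nonzero polynomials on $\Theta$.

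In both cases, let $q$ be a common denominator of the rewards. Multiply all three vectors by the balanced homogeneous polynomial $q\kappa X_0B\operatorname{adj}(Z)u^\top$. This preserves (4). By (5) the multiplier equals $q\kappa^2\psi$ on $\Theta$, so the new $X_0B\mathbf 1$ equals $q\kappa^2\psi^2$ there. ∎

**Lemma 14 (Two Tables).** *There are tables $\tau,\tilde\tau$ of the same depth $d\ge3$ and a bijection $\varphi$ from the leaves of $\tilde\tau$ to the leaves of $\tau$ such that, in every $\mu\in\mathcal M_\sigma$ and from every starting state:*

*(a) The leaves $g$ and $\varphi(g)$ have the same probability and the same final state.*

*(b) For some $\Delta\ge0$, the expected reward of $\tilde\tau$ exceeds that of $\tau$ by $\Delta$ at step $d-2$, falls short by $\Delta$ at step $d-1$, and is equal at all other steps.*

*For almost every $\mu$, we have $\Delta>0$ from every starting state.*

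*Proof.* Multiply the vectors of Lemma 13 by the monomial of a closed walk through all states. Every monomial in $X_j(s)$ is now a connected multigraph of type $(1,s)$. By Euler's theorem it is the monomial of a word that leads from state 1 to state $s$.

For a word $g$ read from state 1, let $[g]$ be its monomial times the unit row vector of its final state. Then $\sum_e[g\,ae]=[g]T_a$. Allowing repeated words, we can write
$$X_j=\sum_{i\in I_j}\varepsilon_i[g_i],\qquad\varepsilon_i=\pm1.$$
Here $I_0,I_1,I_2$ partition $\{1,\dots,L\}$, and $|g_i|=d_0+j$ for $i\in I_j$, with $d_0:=\deg X_0$.

Choose a percept $e$ with $\sigma(e)=1$ and another percept $e'\neq e$. Let $x:=(\alpha e)(\alpha e)$ and $x':=(\alpha e')(\alpha e)$, and define the tags
$$z_i:=(\alpha e)\,x^{i-1}x'x^{L-i}.$$
These are distinct $\alpha$-words that end in state 1. From any fixed starting state they all have the same monomial $M$.

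Set $d:=2L+d_0+4$. After $z_i$, both tables play the actions of $g_i$ as long as the percepts agree with $g_i$. At $z_ig_i$, the table $\tilde\tau$ plays $\beta$ if $\varepsilon_i=+1$, and $\tau$ plays $\beta$ if $\varepsilon_i=-1$. All other actions are $\alpha$. For $i\in I_j$ the tables thus differ at step $d-2+j$.

Leaves that extend no $z_ig_i$ belong to both tables, and $\varphi$ fixes them. For the other leaves, remove the tag and add up the vectors $[\,\cdot\,]$. The sum for $\tilde\tau$ minus the sum for $\tau$ is
$$X_0ZT^2+X_1ZT+X_2Z=YT+X_2Z=0.$$
This is an identity in the indeterminates. So each pair of a monomial and a final state occurs equally often in the two tables. We let $\varphi$ match equal pairs, which proves (a).

The tables agree before step $d-2$. At that step the difference in expected reward is $\Delta:=MX_0B\mathbf 1$, which has the required sign by Lemma 13. At step $d$ the difference is $M(YR+X_2B)\mathbf 1=0$. The monomial of a leaf determines its total reward, so the expected totals agree. Hence the difference at step $d-1$ is $-\Delta$. ∎

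### 5.2 AIXI Contains Every Table

The next lemma trains AIXI by temporary punishments. Its martingale step is standard; see Hutter (2002, proof of Thm. 7).

**Lemma 15 (Every Table Occurs).** *Suppose the lifetime is infinite and $t\mapsto\Gamma_t$ is computable. Let $\pi$ be an AIXI and $\tau$ a table. For all sufficiently large $l$, there is a history of length $l$, consistent with $\pi$, after which $\pi$ follows $\tau$.*

*Proof.* Let $d$ be the depth of $\tau$. It suffices to treat $l\equiv b\pmod d$ for each $b\in\{0,\dots,d-1\}$. Choose a computable $f$ with $f(t)\ge t$, $f(t)\equiv b\pmod d$ and $\Gamma_{f(t)+1}<\Gamma_t/t$.

We define a computable environment $\rho$. It emits $b$ uniform percepts and then runs in rounds. While the actions in a round agree with $\tau$, the percepts are uniform, and after $d$ such steps a new round begins. If the action at step $t$ deviates from $\tau$, then $\rho$ emits $e^0$ at steps $t,\dots,f(t)$, whatever the actions. A new round begins afterwards.

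Let $\xi$ be the mixture for which $\pi$ is optimal, and let $h_t$ be the random history of length $t$ generated by $\pi$ in $\rho$. The ratio $L_t:=\xi(h_t)/\rho(h_t)$ is a supermartingale bounded below by $w_\rho$. It converges almost surely to a finite positive limit.

Suppose $\pi$ deviates at step $t$. Never deviating again would have had $\rho$-value $\bar r$ after $h_{t-1}$. Since $\xi\ge w_\rho\rho$ and $\pi$ is $\xi$-optimal,
$$V^\pi_\xi(h_{t-1})\ge w_\rho\bar r/L_{t-1}.$$
On the other hand, the punishment is deterministic, so $\rho(h_{f(t)})=\rho(h_{t-1})$. Thus $\xi$ gives conditional probability $L_{f(t)}/L_{t-1}$ to this continuation, on which all rewards are zero. Therefore
$$V^\pi_\xi(h_{t-1})\le1-L_{f(t)}/L_{t-1}+1/t.$$
The lower bound has a positive limit and the upper bound tends to zero. So almost surely there are only finitely many deviations.

Consequently, as $l\to\infty$ with $l\equiv b$, the probability tends to 1 that a round begins after $h_l$ and ends without deviation. Suppose $\pi$ follows $\tau$ after no consistent history of length $l$. Then each such round reaches a deviation with probability at least $|\mathcal E|^{-d}$, so the probability above is at most $1-|\mathcal E|^{-d}$. This can hold for only finitely many $l$. ∎

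### 5.3 The Wrapper

*Proof of Theorem 12.* A summable discount function with infinite lifetime has $\gamma_t>\gamma_{t+1}$ infinitely often. These times form a recursively enumerable set, which has an infinite decidable subset $\mathcal T$. Take $\tau,\tilde\tau,\varphi,d$ from Lemma 14.

The policy $\Phi(\pi)$ copies $\pi$ until the first history $h$ such that $t(h):=|h|+d-2\in\mathcal T$ and $\pi$ follows $\tau$ after $h$. Finitely many queries to $\pi$ decide this condition. It then follows $\tilde\tau$ for $d$ steps and reaches some $hg$. From then on it answers each history $hgx$ with $\pi(h\varphi(g)x)$.

Let $H$ be the prefix-free set of histories, consistent with $\pi$, at which this replacement starts. By Lemma 14(a) and the Markov property, the expected rewards after the replaced block are unchanged. Lemma 14(b) then gives
$$\Gamma_1\big(V^{\Phi(\pi)}_\mu-V^\pi_\mu\big)=\sum_{h\in H}\mu(h)\,\big(\gamma_{t(h)}-\gamma_{t(h)+1}\big)\,\Delta_h,$$
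where $\Delta_h$ is the number $\Delta$ for the state after $h$. Every term is nonnegative, which proves (a). If $\pi$ is an AIXI, then $H\ne\emptyset$ by Lemma 15, and (b) follows.

Bandits fall under Case 1 of Lemma 13, with $\kappa=1$ and $\psi=B$. So $\Delta_h$ is a positive constant times a monomial times the squared difference between the mean rewards of $\alpha$ and $\beta$. ∎

**Corollary 16 (AIXI Loses Every Full-Support MDP Test).** *Assume the hypotheses of Theorem 12. Score policies by their average value under a prior on $\mathcal M_\sigma$ that has a density, or that gives positive weight to every MDP with rational parameters. Then $\Phi(\pi)$ scores strictly higher than $\pi$ for every AIXI $\pi$.*

*Proof.* The difference in value is nonnegative, and it is positive outside the zero set of a nonzero polynomial. Both kinds of prior give positive mass to the complement of that set. ∎

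## 6 Discussion

### 6.1 Summary

Table 1 collects the results. Policies are deterministic unless stated otherwise.

| Class | Lifetime | Pareto optimality |
|---|---|---|
| Contains two fixed buddies | any | trivial (Theorem 5) |
| Contains $\mathcal P_k$, $k\ge\lceil m/2\rceil+2$ | $m$ | trivial, also for stochastic policies (Corollary 7) |
| $\mathcal P_k$, $2\le k\le c_0m/\log m$ | $m$ | nontrivial for stochastic policies (Corollary 11) |
| $\mathcal P_k$, $k\ge2$ | infinite | nontrivial (Theorem 10) |
| Contains $\mathcal P_4$ | infinite | holds for a comeager set of policies (Theorem 8) |
| MDPs or bandits | infinite, computable $\Gamma$ | fails for every AIXI (Theorem 12) |

*Table 1: Pareto optimality in small classes. Here $c_0>0$ is an absolute constant.*

Leike and Hutter (2015) found that AIXI's optimality properties are either trivial or relative to the UTM. Theorem 12 gives a comparison that is neither, and AIXI loses it. The wrapper does not know the prior. The proof uses only that $\xi$ multiplicatively dominates every computable environment. It therefore also covers the normalized universal mixture and mixtures over all computable measures.

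### 6.2 Limitations and Open Questions

Theorem 12 is a statement about the sign of the improvement. The gain can be tiny, and we give no lower bound on it that is uniform in the prior. The assumption of infinite lifetime cannot be dropped. With finite lifetime every behavior is that of some AIXI (Leike and Hutter, 2015, Cor. 9), including the Pareto optimal ones.

For a fixed percept set, our bounds on the number of states differ by a logarithmic factor. The gap is wider for strict domination between deterministic policies inside $\mathcal P_k$ itself, where Theorem 10 reaches only $k$ of order $\sqrt m/\log m$.

Finally, Theorem 12 does not cover hidden states. Its proof dominates every policy that contains a certain finite table at a suitable time, and these policies form a dense open set. By Theorem 8, no such argument can work in $\mathcal P_4$. Whether some AIXI with infinite lifetime is Pareto optimal among four-state POMDPs is a question we leave open.

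## Appendix A: List of Notation

| Symbol | Meaning |
|---|---|
| $\alpha,\beta$ | two fixed distinct actions |
| $e^0,e^1$ | percepts with rewards 0 and 1 |
| $\bar r$ | mean reward of a uniform percept |
| $\gamma_t,\Gamma_t,m$ | discount, its tail sum, and the lifetime |
| $\pi[ha]$ | product of the action probabilities along $ha$ |
| $\mathcal P_k$ | POMDPs with $k$ states |
| $\mathcal M_\sigma$ | MDPs with state map $\sigma$ |
| $T_a,R_a$ | transition matrix and reward-weighted transition matrix |
| $Z,B$ | $T_\beta-T_\alpha$ and $R_\beta-R_\alpha$ |
| $\mathrm{St}_j$ | standard polynomial of degree $j$ |
| $K$ | the signed reset |
| $\tau,\tilde\tau$ | finite tables of actions |
| $\Phi$ | the wrapper of Theorem 12 |
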